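# The Worst-Case Error of Random Coordinate Descent for Perceptrons with a Small Margin

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random coordinate descent (RCD) trains a perceptron by minimizing the 0/1 loss exactly along one random line after another. We determine its worst case over separable training sets with margin $R$, in unrestricted dimension. With standard Gaussian directions, and with either the zero or the Fisher seeding, the worst-case expected training error after $T$ epochs is $Q(R\sqrt{2\ln T})+o(1)$ as $R\to0$, uniformly in $T$. Here $Q$ is the Gaussian tail. Blind guessing already achieves this error. From a fixed nonzero seed or the Fisher seed, the lower bound also holds for every descent rule that chooses its directions adaptively from the results of earlier line searches. In a fixed dimension $m\ge2$, starting from the constant classifier, the best such rule needs $R^{-(m-1)/2}$ epochs to separate the data, up to logarithmic factors.**

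## I. Introduction

A perceptron classifies by the side of a hyperplane, and its 0/1 loss is the fraction of examples that it gets wrong. This loss is hard to minimize globally, but it can be minimized along any line by sorting. Li and Lin [1] built their random coordinate descent (RCD) algorithms on this fact, and obtained low training errors in experiments.

Their analysis has two parts. RCD converges because every epoch is at least as good as guessing a random hyperplane. It can also be much faster than guessing when a better region of weight vectors lies nearby. Neither statement says how much the line searches gain over a whole run.

Separable data is where one would most expect a gain. The loss never increases along a segment toward a separating vector. With margin $R$, the perceptron learning rule on normalized examples stops after at most $R^{-2}$ updates [2].

In this paper, we show that the worst-case gain vanishes as $R\to0$. Consider RCD with standard Gaussian directions and either of the two seedings in [1]. For every fixed $\varepsilon\in(0,1/2)$, the number of epochs that it needs to reach expected error $\varepsilon$ on all training sets with margin $R$ is

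$$\exp\left((1+o(1))\,\frac{Q^{-1}(\varepsilon)^2}{2R^2}\right).$$

Guessing achieves the same bound, including the constant in the exponent. The hard training sets have size and dimension polynomial in $1/R$, and are built from a mixture of three spherical Gaussians.

From a fixed nonzero seed or the Fisher seed, choosing the directions adaptively from the results of the line searches does not help either. For such adaptive rules, started at the constant classifier, we also find the optimal exponent of $1/R$ in fixed dimension $m\ge2$. It is $(m-1)/2$ for separable data, and $m-1$ for general data whose optimal region has radius $R$.

Section II reviews earlier work. Section III defines the algorithms and gives the upper bound. Section IV proves the matching lower bounds, Section V treats fixed dimension, and Section VI concludes.

## II. Related Work

A training set consists of $N$ examples $(\mathbf x_i,y_i)$, with $\mathbf x_i\in\mathbb R^{m+1}$, $x_{i,0}=1$ and $y_i=\pm1$. We write a weight vector as $\mathbf w=(w_0,\mathbf u)$, and call $\mathbf u\in\mathbb R^m$ its *feature part*. The *error* $E(\mathbf w)$ is the fraction of examples with $y_i\langle\mathbf w,\mathbf x_i\rangle\le0$. The vector $\mathbf e_0=(1,\mathbf 0)$ is the constant classifier. The standard Gaussian density is $\varphi$, and $Q(s)=\int_s^\infty\varphi$.

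The training set has *margin* $R$ if some unit vector $\mathbf w^*$ satisfies $y_i\langle\mathbf w^*,\mathbf x_i\rangle\ge R\|\mathbf x_i\|$ for all $i$. Equivalently, $E$ vanishes on the open ball $B(\mathbf w^*,R)$.

Theorem 2 of [1] bounds from below the probability that one epoch reaches the error of a region of radius $R$. The bound is of order $(R/\sin\phi)^m$, where $\phi\le\pi/2$ is the angle to the region. Related line searches are used for oblique decision trees [3]. We know of no earlier exponential lower bound for these methods on separable data.

Karnin et al. [4] showed that a random hyperplane separates a set with margin $R$ with probability $N^{-O(1/R^2)}$, in any dimension. Our upper bound is a version of this observation that keeps track of the constant. Our main contribution is the lower bound.

Diakonikolas, Kane and Manurangsi [5] proved a running time lower bound of $2^{(1/R)^{2-o(1)}}$ for proper learning with a margin. It assumes the randomized exponential time hypothesis, and it necessarily uses nonseparable data.

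For separable data, the closest result is due to Feldman [6]. He proved that conjunctions cannot be learned to vanishing error from polynomially many accuracy queries of inverse-polynomial precision. Our bounds concern a narrower class of algorithms, but they allow exact answers, hold at every constant error below $1/2$, and have a sharp exponent. Like Feldman, we make the target look like a constant classifier. We also use the standard device of running an algorithm on answers that do not depend on the target [7].

Random line search has been studied for other objectives as well. It converges at polynomial rates on smooth convex functions [8], and there are general lower bounds that are linear in the dimension [9].

## III. Descent Rules

### A. What a Line Search Reveals

Given $\mathbf w$ and a direction $\mathbf d$, let $A$ be the set of $\alpha\in\mathbb R$ that minimize $E(\mathbf w+\alpha\mathbf d)$. An example that is correct at $\alpha$ is also correct near $\alpha$. Hence $A$ is a finite union of disjoint open intervals, and the set of correct examples is constant on each interval. At a finite endpoint, at least one of these examples falls on the hyperplane.

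*Definition 1:* The *report* of a line search consists of the minimum error, the set $A$, and one labeled example for each finite endpoint of each interval. This is the first example in the training set that is correct on the interval but not at the endpoint.

*Definition 2:* A *descent rule* starts from a seed $\mathbf w^{(1)}$. In epoch $t$, it chooses $\mathbf d^{(t)}$, receives the report, chooses $\alpha\in A$, and sets $\mathbf w^{(t+1)}=\mathbf w^{(t)}+\alpha\mathbf d^{(t)}$. Its choices may depend in any way on $m,N,R,T$, the seed, the reports so far, and random bits.

By *RCD-plain* we mean the rule with independent standard Gaussian directions. It may choose $\alpha\in A$ in any way that uses only the seed, the directions, the sets $A$, and random bits. Taking a midpoint is one example.

A seed is *fixed* if it depends only on $m,N,R,T$. The seed given by Fisher's linear discriminant (FLD) has feature part $S_W^{-1}(\boldsymbol\mu_+-\boldsymbol\mu_-)$, where $\boldsymbol\mu_\pm$ are the class means and $S_W$ is the within-class scatter matrix. Its threshold is computed from the projected examples, and lies strictly between the projected class means.

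### B. The Error of Guessing

Letting $\alpha\to\pm\infty$ shows, as in [1], that

$$E(\mathbf w^{(t+1)})\le\min\{E(\mathbf w^{(t)}),\,E(\mathbf d^{(t)}),\,E(-\mathbf d^{(t)})\}.\tag{1}$$

The next theorem uses nothing else, so it also holds for the best of the guesses $\pm\mathbf d^{(t)}$.

*Theorem 1:* On every training set with margin $R$, and from every seed, RCD-plain satisfies

$$\mathbb E\,E(\mathbf w^{(T+1)})\le Q\big(R\sqrt{2\ln T}\big)+CR,$$

where $C$ is an absolute constant.

*Proof:* Among the vectors $\pm\mathbf d^{(t)}$, take the one whose inner product $M$ with $\mathbf w^*$ is largest. It equals $M\mathbf w^*$ plus an independent standard Gaussian vector orthogonal to $\mathbf w^*$. Given $M\ge0$, it misclassifies each example with probability at most $Q(RM)$.

Let $s=\sqrt{2\ln T}$. Then $Q(RM)\le Q(Rs)+R\max\{s-M,0\}$. For $1\le v\le s$,

$$\Pr[M<s-v]\le e^{-2T\varphi(s-v+1)}\le\exp\big(-\sqrt{2/\pi}\,e^{(v-1)^2/2}\big).$$

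Integrating over $v$ bounds $\mathbb E\max\{s-M,0\}$ by a constant. ∎

## IV. Lower Bounds in High Dimension

Throughout this section, we fix $\theta>0$ and $0<q<Q(\theta)$, and set

$$T=\big\lfloor\exp\big(\theta^2/(2R^2)\big)\big\rfloor.$$

We will keep the error above $q$ for $T$ epochs. The margin $R$ is assumed to be sufficiently small, and implied constants depend only on $\theta$ and $q$.

### A. Building the Training Set

Let $\lambda=Q(2)(Q(1)-Q(2))/1000$. Choose $\tau>\theta$ such that $\varepsilon=Q(\tau)>q$. Then choose $0<\eta\le\lambda/10$ such that

$$(1-3\eta)\varepsilon>q,\qquad(1-\eta)(\tau-2\eta)>\theta.\tag{2}$$

Define the constants

$$a=\eta\varepsilon,\quad b=\eta(1-\varepsilon),\quad\varepsilon'=(1-\eta)\varepsilon,\quad L=6\tau/a,\quad\Delta=\eta Q(L/\eta).$$

The parameters that vary with $R$ are

$$\gamma=R/(1-\eta),\quad\zeta=\gamma^6,\quad m=\lceil\gamma^{-20}\rceil,\quad N=m^2.$$

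Draw independent standard Gaussian vectors $\mathbf g,\mathbf h_1,\dots,\mathbf h_N\in\mathbb R^m$. Independently, let each $\sigma_i$ be $\gamma/\eta$, $a$ or $-b$, with probabilities $\eta$, $(1-\eta)(1-\varepsilon)$ and $\varepsilon'$. Put

$$\mathbf z_i=\Big(\sigma_i,\ \frac{\mathbf h_i+(\gamma-\eta\sigma_i)\mathbf g}{\sqrt m}\Big),\qquad\mathbf x_i=\mathbf z_i/\sigma_i,\qquad y_i=\operatorname{sign}\sigma_i.$$

Example $i$ is correct exactly when $\langle\mathbf w,\mathbf z_i\rangle>0$.

The examples with $\sigma_i=\gamma/\eta$ do not involve $\mathbf g$. We call them *public* and list them first. The others are *hidden*. The *secret vectors* are $\mathbf g$ and the $\mathbf h_i$ of the hidden examples.

The *surrogate error* $E^\circ(\mathbf w)$ is the error obtained by classifying the public examples with $\mathbf w$ and predicting $+1$ on all hidden ones. A *surrogate report* is a report for $E^\circ$ that lists only public examples. Neither depends on the secret vectors.

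For $\mathbf u\ne\mathbf 0$, let $X=\sqrt m\,w_0/\|\mathbf u\|$ and $Y=\langle\mathbf g,\mathbf u\rangle/\|\mathbf u\|$. Then

$$\frac{\sqrt m}{\|\mathbf u\|}\langle\mathbf w,\mathbf z_i\rangle=\sigma_iX+(\gamma-\eta\sigma_i)Y+\frac{\langle\mathbf h_i,\mathbf u\rangle}{\|\mathbf u\|}.\tag{3}$$

Given $\mathbf g$, the expected error of $\mathbf w$ is therefore

$$F(X,Y)=G(X)+(1-\eta)H(X-\eta Y,\gamma Y),$$

where

$$G(X)=\eta Q(\gamma X/\eta),\qquad H(s,r)=(1-\varepsilon)Q(r+as)+\varepsilon Q(r-bs).$$

The value $H(0,r)=Q(r)$ is the error of a guess, and $H(\infty,r)=\varepsilon$ is that of the constant classifier. The sharp constant comes from the balance $(1-\varepsilon)a=\varepsilon b$. For $r\ge0$, it prevents any other $s$ from beating both values.

*Lemma 1:* The function $H$ has the following properties.

1. $H(s,r)\ge\varepsilon$ whenever $r\le\tau$.
2. If $H(s,r)<Q(|r|)$, then $H(s',r')\le H(s,r)$ for all $s'\ge s$ and $r'\ge r$.
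3. $H(s,r)\le\varepsilon+Q(r+as)$.

*Proof:* Part 3 is immediate, and $H$ decreases in $r$. The derivative

$$\partial_sH=\varepsilon b\,[\varphi(r-bs)-\varphi(r+as)]$$

has the sign of $s(2r-(b-a)s)$, where $b>a$. For $r\ge0$, the function $H(\cdot,r)$ thus decreases until $0$, increases until $2r/(b-a)$, and then decreases to $\varepsilon$. Taking $r=\tau$ proves part 1.

In part 2, we have $H(s,|r|)\le H(s,r)<H(0,|r|)$, which forces $s>2|r|/(b-a)$. Hence $H(\cdot,r)$ decreases on $[s,\infty)$. ∎

Call the training set *typical* if the following conditions hold.

- (T1) The numbers $\|\mathbf g\|^2/m-1$, $\|\mathbf h_i\|^2/m-1$ and $\langle\mathbf g,\mathbf h_i\rangle/m$ are all at most $\gamma^9$ in absolute value.
- (T2) Each value of $\sigma_i$ has frequency within $\zeta$ of its probability. For all $\mathbf w$ with $\mathbf u\neq\mathbf 0$, we have $|E(\mathbf w)-F(X,Y)|\le\zeta$ and $|E^\circ(\mathbf w)-\varepsilon'-G(X)|\le\zeta$.
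- (T3) In each class, the average of $\mathbf h_i/\sigma_i$ has norm at most 1.

*Lemma 2:* The training set is typical with probability at least $1/2$. A typical set has margin $R$.

*Proof:* With probability $1-o(1)$, the deviations in (T1) and (T2) are $O(\gamma^{10}\sqrt{\ln N})$. For (T1), this follows from Bernstein's inequality. For (T2), the examples are independent given $\mathbf g$, and the events involved form classes of VC dimension $O(m)$. Their frequencies are thus uniformly within $O(\sqrt{m\ln N/N})$ of their probabilities [10]. Given typical class sizes, the averages in (T3) have expected squared norm $O(m/(\gamma^2N))=o(1)$.

Let $\mathbf v=(\eta,\mathbf g/\sqrt m)$. By (T1), $\langle\mathbf v,\mathbf z_i\rangle\ge\gamma-2\gamma^9$, while $\|\mathbf v\|$ and $\|\mathbf z_i\|$ are at most $1+\eta^2$. The margin is therefore at least $(1-\eta)\gamma=R$. ∎

Call $\mathbf w$ *tame* if $|\langle\mathbf f,\mathbf u\rangle|\le(\tau/\gamma)\|\mathbf u\|$ for every secret vector $\mathbf f$. A line is tame if all its points are. Define the closed cone

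$$U=\{\mathbf w:\ \sqrt m\,w_0\ge(L/\gamma)\|\mathbf u\|\}.$$

*Lemma 3:* On a typical training set, the following statements hold.

1. A tame $\mathbf w\in U\setminus\{\mathbf 0\}$ has $\langle\mathbf w,\mathbf x_i\rangle>0$ for every hidden example. In particular, $E(\mathbf w)=E^\circ(\mathbf w)>q$.
2. A tame $\mathbf w$ with $\min\{E(\mathbf w),E^\circ(\mathbf w)\}\le\varepsilon'+\Delta/2$ lies in $U\setminus\{\mathbf 0\}$.
3. If a tame line contains a point with $E\le\varepsilon'+\Delta/2$, then its report equals its surrogate report.

*Proof:* In part 1, the inner products are clearly positive when $\mathbf u=\mathbf 0$. Otherwise, the first term on the right of (3) has absolute value at least $aL/\gamma=6\tau/\gamma$, and the other two total at most $2\tau/\gamma$. So (3) has the sign of $\sigma_i$. Also, $E^\circ\ge\varepsilon'-\zeta>q$ everywhere.

For part 2, let $\mathbf w$ be tame and outside $U\setminus\{\mathbf 0\}$. If $\mathbf u\ne\mathbf 0$, then $G(X)>\Delta$. By Lemma 1(1) and (T2), both errors exceed $\varepsilon'+\Delta-\zeta$. If $\mathbf u=\mathbf 0$, then $w_0\le0$ and every positive example is misclassified. Both errors are then at least $\varepsilon'+\eta-2\zeta$.

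For part 3, the first two parts place all minimizers of $E$ and of $E^\circ$ on the line in $U\setminus\{\mathbf 0\}$, where the two functions agree. So the minimum values and the sets $A$ agree. The endpoints of $A$ give vectors in $U$. At a nonzero one, no hidden example is on the hyperplane. At the zero vector, the listed example is public, because some public example is correct on the interval and public examples come first. ∎

### B. Fixed Seeding and FLD Seeding

*Theorem 2:* Consider any descent rule, with either a fixed nonzero seed or the FLD seed. There is a training set with margin $R$, with $O(R^{-20})$ features and $O(R^{-40})$ examples, on which

$$\Pr\big[E(\mathbf w^{(T+1)})\le q\big]\le\exp(-\Omega(R^{-2})).$$

*Proof:* *a) The seed $\mathbf e_0$.* Run the rule on surrogate reports. Its lines are then independent of the secret vectors. The feature parts along one line span at most two dimensions. The projection of a secret vector on that span is longer than $\tau/\gamma$ with probability at most $e^{-\tau^2/(2\gamma^2)}$. By (2), all $T$ lines are tame except with probability

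$$(N+1)\,T\,e^{-\tau^2/(2\gamma^2)}=\exp(-\Omega(R^{-2})).$$

Suppose that they are tame and that the training set is typical. Since $E(\mathbf e_0)\le\varepsilon'+\zeta$, Lemma 3 shows by induction that the true run equals the surrogate run, and that its error stays above $q$. By Lemma 2 and averaging, some typical training set has at most twice the failure probability displayed above.

*b) Other fixed seeds.* Apply to all $\mathbf z_i$ an orthogonal map that sends $\mathbf e_0$ to the direction of the seed. The new zeroth coordinates are almost surely nonzero. We divide by them to obtain the inputs, and use their signs as labels. The margin and the argument are unchanged.

*c) The FLD seed.* Let $N_-$ be the number of negative examples, and let $\boldsymbol\mu_\pm\in\mathbb R^m$ be the class means. Put $n=\lceil\eta N_-\rceil$ and $\Lambda=5N_-/n\le5/\eta$. Add a feature that is zero on all old examples. Append $n$ copies of each of two negative examples,

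$$\mathbf x'=(1,\mathbf 0,1),\qquad\mathbf x''=\big(1,\ \Lambda(\boldsymbol\mu_--\boldsymbol\mu_+)-\boldsymbol\mu_+,\ 2\big).$$

Write $M=N_-+2n$ and $\mathbf k=(2N_-\boldsymbol\mu_--(2N_-+n)\boldsymbol\mu_+,\ n)$. The new negative mean minus the positive mean is $3\mathbf k/M$. The last column of the new $S_W$ is $(5-9n/M)\mathbf k$. This column is nonzero, and the positive examples almost surely have full-rank scatter in the old features, so $S_W$ is invertible.

It follows that the FLD seed is a positive multiple of $(w_0,\mathbf 0,-1)$, with $0<w_0<3n/M<1$. It does not depend on the secret vectors, and it misclassifies exactly the $N_-$ old negative examples.

Assume that the old examples are typical. By (T3),

$$\boldsymbol\mu_\pm=(\bar{\mathbf h}_\pm+c_\pm\mathbf g)/\sqrt m,\qquad\|\bar{\mathbf h}_\pm\|\le1,\quad|c_\pm|\le2\eta.\tag{4}$$

In particular, $\|\mathbf x''\|=O(1)$. The vector $\mathbf v$ of Lemma 2 has a positive inner product with $(1,\boldsymbol\mu_+)$ and a negative one with $(1,\boldsymbol\mu_-)$. Hence $(\mathbf v,-2\eta)$ has inner product at most $-\eta$ with both $\mathbf x'$ and $\mathbf x''$. Its norm is at most $1+3\eta^2$, so the margin is still at least $R$.

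Extend the surrogate by treating $\mathbf x'$ as public and counting $\mathbf x''$ as correct. Consider $(w_0,\mathbf u,w_{m+1})$ with $(w_0,\mathbf u)$ tame, and with at most $N_-$ true or surrogate mistakes. By Lemma 3, $(w_0,\mathbf u)\in U\setminus\{\mathbf 0\}$, and all old negative examples are wrong. So $\mathbf x'$ is correct, that is, $w_0+w_{m+1}<0$. By (4), $|\langle\mathbf u,\boldsymbol\mu_\pm\rangle|\le\tau w_0/L$. The inner product with $\mathbf x''$ is thus at most

$$-w_0+(2\Lambda+1)\tau w_0/L\le-w_0/12,$$

since $L>12\tau/\eta$. This bound passes to limits of such points. Hence $\mathbf x''$ is correct at the limits too, unless $(w_0,\mathbf u)=\mathbf 0$, in which case an old public example is listed.

The true and surrogate reports therefore agree on tame lines through the iterates, and the argument of a) applies. The error stays at $N_-/(N+2n)\ge(1-3\eta)\varepsilon>q$. ∎

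### C. Zero Seeding

From the zero seed, RCD-plain first moves to a random vector, and the hidden examples do affect its steps. We show that it descends into $U$ before they have revealed much.

*Theorem 3:* The conclusion of Theorem 2 also holds for RCD-plain with the zero seed.

*Proof:* Choose a constant $0<\beta\le a\eta/30$ with $\varepsilon+3\beta<Q(2\beta)$. Define

$$K=\lfloor\beta^2/\gamma^2\rfloor,\qquad K_1=\lceil500K/a^2\rceil,\qquad K_2=\lceil C_2/\gamma^2\rceil,$$

where the constant $C_2\ge1$ is so large that $G(\sqrt{K_2}/2)\le\Delta/4$. Note that $K_1\le(\eta/\gamma)^2\le K_2\le T$ and $5\gamma\sqrt K\le\tau$.

*a) Coordinates.* Fix a typical training set. Let $\boldsymbol\xi\in\mathbb R^{K_2}$ collect the zeroth coordinates of the first $K_2$ directions, and let the $m\times K_2$ matrix $D$ collect their feature parts. For each secret vector $\mathbf f$, put $\boldsymbol\omega^{\mathbf f}=D^{\mathsf T}\mathbf f/\|\mathbf f\|$. This is a standard Gaussian vector independent of $\boldsymbol\xi$. Write $\boldsymbol\omega=\boldsymbol\omega^{\mathbf g}$ and $S_k=\sum_{j\le k}\xi_j^2$.

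The following events hold except with probability $\exp(-\Omega(\gamma^{-2}))$.

- (D1) All singular values of $D/\sqrt m$ are $1+O(\gamma^9)$.
- (D2) For all $K\le k\le K_2$ and all secret $\mathbf f$,
$$\frac k2\le S_k\le2k,\quad\sum_{j\le k}(\omega_j^{\mathbf f})^2\le2k,\quad\Big|\sum_{j\le k}\xi_j\omega_j^{\mathbf f}\Big|\le\sqrt{KS_k},\quad|\omega_k^{\mathbf f}|\le\sqrt K.$$
- (D3) Some $j\le K/2$ has $Q(a(\xi_j-1))\le\lambda\beta$ and $0\le\omega_j\le1$.
- (D4) At least $250\lambda K$ indices $j\in(K/2,K]$ have $\xi_j\ge2$ and $1\le\omega_j\le2$.

For (D1), the singular values of $D$ lie within $\sqrt{K_2}+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$ [11], and we take $s=1/\gamma$. The other events follow from Gaussian, chi-square and binomial tail bounds, with a union bound over polynomially many cases.

Identify a unit vector $\mathbf c\in\mathbb R^{K_2}$ with the ray of $\sum_jc_j\mathbf d^{(j)}$. By (T1), (D1) and (D2), on this ray

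$$X=\langle\mathbf c,\boldsymbol\xi\rangle+O(\gamma^8),\qquad\langle\mathbf f,\mathbf u\rangle/\|\mathbf u\|=\langle\mathbf c,\boldsymbol\omega^{\mathbf f}\rangle+O(\gamma^8).$$

The derivatives of $F$ and $G$ are bounded. We may therefore use $X=\langle\mathbf c,\boldsymbol\xi\rangle$ and $Y=\langle\mathbf c,\boldsymbol\omega\rangle$ from now on, with $2\zeta$ in place of $\zeta$ in the error bounds of (T2).

Let $\mathbf c_k$ represent the iterate after $k$ epochs, and let $X_k=\langle\mathbf c_k,\boldsymbol\xi\rangle$. Almost surely $\mathbf c_1=\pm\mathbf e_1$. Epoch $k+1$ searches over

$$\mathbf c_k\cos\psi+\mathbf e_{k+1}\sin\psi,\qquad|\psi|<\pi/2.$$

*b) The first $K$ epochs.* Here $X$, $Y$ and $s=X-\eta Y$ are all at most $2\sqrt K$ in absolute value. In this range, $\gamma\varphi(1)\le-G'\le\gamma/2$, and so $G\ge\eta/2-\beta$.

By (1), (D3) and Lemma 1(3), the error after $\lfloor K/2\rfloor$ epochs is at most $\eta/2+\varepsilon'+\lambda\beta+2\zeta$. From then until epoch $K$, the iterates therefore satisfy

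$$H(s,\gamma Y)\le\varepsilon+3\beta<Q(2\beta)\le Q(\gamma|Y|).$$

In an epoch counted by (D4), try $\psi=1/(4\sqrt K)$. Each of $X$, $Y$ and $s$ increases by at least $\sin\psi-2\sqrt K(1-\cos\psi)\ge\psi/2$. By Lemma 1(2), $H$ does not increase. So the line search lowers the error by at least

$$\gamma\varphi(1)\psi/2-4\zeta\ge\gamma/(40\sqrt K).$$

These decreases total at least $3\lambda\beta$, and hence $F\le\eta/2+\varepsilon'-\lambda\beta$ at $\mathbf c_K$. Lemma 1(1) gives $G(X_K)\le\eta/2-\lambda\beta$, so

$$X_K\ge2\lambda\sqrt K.$$

*c) Entering the cone.* We prove by induction on $K\le k\le K_2$ that

$$X_k>0,\qquad X_k^2\ge X_K^2+S_k-S_K-(k-K)\gamma^3.\tag{5}$$

Assume (5) for some $k<K_2$. Since $K_2\gamma^3\le1$, it gives $X_k\ge\lambda\sqrt K$ and $X_k^2\ge S_k-2K$. The part of $\mathbf c_k$ orthogonal to $(\xi_1,\dots,\xi_k)$ thus has squared norm $1-X_k^2/S_k\le4K/k$. By (D2), $|\langle\mathbf c_k,\boldsymbol\omega^{\mathbf f}\rangle|\le\sqrt K+\sqrt{8K}$. Every $\mathbf c$ on the next line then satisfies

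$$|\langle\mathbf c,\boldsymbol\omega^{\mathbf f}\rangle|\le5\sqrt K\quad\text{for all secret }\mathbf f.\tag{6}$$

By Lemma 1(1), both $E$ and $E^\circ$ are at least $\varepsilon'+G(X)-2\zeta$ on this line.

The largest value of $X$ on the line is $\bar X=(X_k^2+\xi_{k+1}^2)^{1/2}$. At the point attaining it, (6) and $\eta\le\lambda/10$ give $s\ge\lambda\sqrt K/2$. By Lemma 1(3), both errors there are at most $\varepsilon'+G(\bar X)+3\zeta$.

Every minimizer of either error therefore has $G(X)\le G(\bar X)+5\zeta$. Since $|X|\le\sqrt{2K_2}=O(1/\gamma)$ on the line, we have $-G'=\Omega(\gamma)$ there. It follows that $X\ge\bar X-O(\gamma^5)>0$ and $X^2\ge\bar X^2-\gamma^3$. This proves (5).

Now let $k\ge K_1$. The same minimizers have $X^2\ge S_{k+1}-2K\ge(k+1)/4$, so $aX\ge11\sqrt K$. By (3) and (6), they predict $+1$ on every hidden example. Thus $E$ and $E^\circ$ have the same minimizers in epochs $K_1+1,\dots,K_2$. After epoch $K_2$, the error is at most

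$$\varepsilon'+G(\sqrt{K_2}/2)+2\zeta\le\varepsilon'+\Delta/2.$$

*d) Staying in the cone.* Let the training set be random again. The *hybrid run* minimizes $E$ for $K_1$ epochs and $E^\circ$ afterwards, with the same directions and random bits as the true run.

Let $P$ project onto the span of the feature parts of the first $K_1$ directions. Condition on all directions and random bits, the $\sigma_i$, the public examples, and the projections $P\mathbf f$ of the secret vectors. These determine the hybrid run. The residuals $(I-P)\mathbf f$ remain standard Gaussian in the orthogonal complement.

Each $\|P\mathbf f\|$ exceeds $2\eta/\gamma$ with probability at most $e^{-\eta^2/(2\gamma^2)}$, because $K_1\le(\eta/\gamma)^2$. On any one line of the hybrid run, the bound

$$|\langle(I-P)\mathbf f,\mathbf u\rangle|\le(\tau-2\eta)\|\mathbf u\|/\gamma$$

fails somewhere with probability at most $e^{-(\tau-2\eta)^2/(2\gamma^2)}$. By (2) and a union bound, all $T$ lines are tame except with probability $\exp(-\Omega(R^{-2}))$.

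Suppose that they are tame, that the training set is typical, and that (D1)–(D4) hold. The true run equals the hybrid run through epoch $K_2$ by c), and afterwards by Lemma 3. Its final error exceeds $q$. Averaging as in Theorem 2 yields one training set with the claimed bound. ∎

The probability in Theorem 3 is exponentially small. Independent restarts of length at most $T$ must therefore be repeated $\exp(\Omega(R^{-2}))$ times to reach error $q$ with constant probability.

*Corollary 1:* Let $W(R,T)$ be the supremum, over training sets with margin $R$, of the expected error of RCD-plain after $T$ epochs. With the zero seed, a fixed nonzero seed, or the FLD seed,

$$\lim_{R\to0}\ \sup_{T\ge1}\ \Big|W(R,T)-Q\big(R\sqrt{2\ln T}\big)\Big|=0.$$

*Proof:* Theorem 1 gives the upper bound. For the lower bound, take finitely many values of $\theta$ such that the numbers $Q(\theta)$ divide $(0,1/2)$ into short intervals. Apply Theorem 2 or 3 to each value, and use the fact that the error is nonincreasing along a run. ∎

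## V. Bounds in Fixed Dimension

We now fix $m$ and ask for an exact minimizer, as in Theorem 2 of [1]. Implied constants depend only on $m$.

*Theorem 4:* Let $m\ge2$ and $R\to0$, and consider descent rules with seed $\mathbf e_0$. The optimal worst-case expected number of epochs needed to minimize $E$ is

1. $\Theta(R^{-(m-1)})$, over training sets whose minimizers include a ball $B(\mathbf w^*,R)$ with $\|\mathbf w^*\|=1$;
2. between $\Omega(R^{-(m-1)/2})$ and $O(R^{-(m-1)/2}\ln^2(1/R))$, over training sets with margin $R$.

*Proof:* We describe an example by the strict inequality that makes it correct. Public examples again come first.

*a) Lower bound in part 1.* Take $2m-1$ copies of each public inequality $w_0+u_j>0$, for $1\le j\le m$, and of $w_0>\sum_ju_j$. In the plane $w_0=1$, they define a simplex on which every $u_j$ is less than $m$.

Draw $\mathbf c$ uniformly from $[m+1,m+2]^m$. Take two copies of each hidden inequality $u_j>(c_j-r)w_0$ and $u_j<(c_j+r)w_0$. They define a cube. For a suitable $r=O(R)$, the cone over this cube contains a ball of the required kind.

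The number of mistakes is $2m$ in the cone over the simplex, $2m-1$ in the cone over the cube, and at least $2m+1$ elsewhere. Until a searched line meets the second cone, the reports do not depend on $\mathbf c$. The span of a searched line meets the plane $w_0=1$ within a line, which hits the cube with probability $O(R^{m-1})$. A union bound gives the claim.

*b) Upper bound in part 1.* Keep the iterate $\mathbf w$ nonzero, and regard it as a unit vector. Draw a uniform unit vector $\mathbf e\perp\mathbf w$, and use $\mathbf d=(R/4)\mathbf e-\mathbf w$. The line meets the rays of $\mathbf w\cos\psi+\mathbf e\sin\psi$ for all $0\le\psi\le\pi-R/4$.

Write $\mathbf w^*=\mathbf w\cos\phi+\mathbf e^*\sin\phi$, with $0\le\phi\le\pi$ and a unit vector $\mathbf e^*\perp\mathbf w$. The search succeeds if $\|\mathbf e-\mathbf e^*\|\le R/2$, which has probability $\Omega(R^{m-1})$.

*c) Lower bound in part 2.* Take two copies of each public inequality $w_0>\langle\mathbf p,\mathbf u\rangle$, for finitely many unit vectors $\mathbf p$. Choose these so that the resulting polytope in the plane $w_0=1$ lies within radius $1+R$. Add one hidden inequality $\langle\mathbf v,\mathbf u\rangle>(1-4R)w_0$, where $\mathbf v$ is a uniform unit vector. The vector $(1,(1-2R)\mathbf v)$ shows that the margin is at least $R$.

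There is at most one mistake in the cone over the polytope, and there are at least two outside it. The span of a searched line meets the closed polytope within a segment. The report does not depend on $\mathbf v$ unless an end $\mathbf u$ of this segment has $\langle\mathbf v,\mathbf u\rangle\ge1-4R$. That requires $\mathbf v$ to be within angle $O(\sqrt R)$ of $\mathbf u$, which has probability $O(R^{(m-1)/2})$. A union bound again gives the claim.

*d) Upper bound in part 2.* We use two facts. First, suppose that a point of the searched line lies outside an interval of $A$. Then it misclassifies the example reported at the end of the interval that faces it.

Second, a halfspace whose interior misses the centroid of a convex body contains at most a fraction $1-1/e$ of its volume [12]. Starting from a ball of radius $O(1)$, only $O(\ln(1/R))$ successive cuts of this kind can preserve a ball of radius $R/4$.

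Start with the ball of radius 2 in $\mathbb R^{m+1}$, and repeatedly cut it with an example that its centroid $\mathbf c$ misclassifies. These cuts preserve $B(\mathbf w^*,R)$. It thus suffices to find such an example, or to reach error zero, in $O(R^{-(m-1)/2}\ln(1/R))$ epochs.

Search the line from the current iterate through $\mathbf c$. If $\mathbf c$ is not a minimizer on it, the first fact supplies the example. Otherwise move to $\mathbf c$, and assume that $E(\mathbf c)>0$.

To *probe* a point $\mathbf p$, search the line from $\mathbf c$ through $\mathbf p$. If some interval of $A$ does not contain $\mathbf c$, we are done. Otherwise we stay at $\mathbf c$. Then either we obtain an example that $\mathbf p$ misclassifies, or $\mathbf p$ lies in the interval and makes the same mistakes as $\mathbf c$. In the latter case, call $\mathbf p$ *neutral*.

The vector $\mathbf v=\mathbf w^*/\|\mathbf w^*\|_\infty$ lies on a facet of $[-1,1]^{m+1}$. Let $\Pi$ be the affine hull of this facet, and let $\mathbf o$ be the center of the facet. All neutral points misclassify a common example, which is correct on $B(\mathbf v,R)$. Hence some unit vector $\mathbf n$ parallel to $\Pi$ satisfies $\langle\mathbf v-\mathbf p,\mathbf n\rangle\ge R$ for every neutral $\mathbf p\in\Pi$.

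Following Dudley's method for approximating convex bodies [13], take a $\sqrt R$-net of the sphere of radius $\sqrt m+2$ about $\mathbf o$ in $\Pi$. It has $O(R^{-(m-1)/2})$ points. The ray from $\mathbf v$ along $\mathbf n$ meets this sphere at distance at least 2. So some net point has the form $\mathbf s=\mathbf v+\ell\mathbf n+\mathbf e$, with $\ell\ge1$, $\mathbf e\perp\mathbf n$ and $\|\mathbf e\|\le\sqrt R$. Every neutral $\mathbf p\in\Pi$ then satisfies

$$\|\mathbf s-\mathbf p\|\ge\ell+R\ge\|\mathbf s-\mathbf v\|+R/2.$$

The halfspace $\{\mathbf w:\langle\mathbf w-\mathbf p,\mathbf s-\mathbf p\rangle\ge0\}$ therefore contains $B(\mathbf v,R/4)$.

Now start from the ball of radius $\sqrt m+1$ about $\mathbf o$ in $\Pi$, and probe successive centroids. Cut with this halfspace when the centroid is neutral, and with the reported example otherwise. Both cuts preserve $B(\mathbf v,R/4)\cap\Pi$, so we are done within $O(\ln(1/R))$ probes. The rule does not know $\Pi$ or $\mathbf s$, so it tries all $O(R^{-(m-1)/2})$ pairs with this budget. ∎

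## VI. Conclusion

We have determined the worst-case error of RCD-plain on separable data in the limit of small margin. The comparison with random guessing, which gives the convergence proof in [1], turns out to be asymptotically exact. On our training sets, descent leads to a nearly constant classifier, where further line searches reveal nothing about a separator. The results are asymptotic and concern the worst case, so they are consistent with the good performance observed in [1].

Our lower bounds do not cover directions read directly from the data, such as those of RCD-grad or those scaled by feature statistics. For the zero seed, we have treated RCD-plain but not general adaptive rules. It remains open whether these variants, or restarts, can improve on the curve $Q(R\sqrt{2\ln T})$.
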